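# Exact limits of oracle efficient inference for an analytic functional mean on an equally spaced grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few equally spaced measurements per curve allow simultaneous inference for a functional mean that is bounded and analytic in a Bernstein ellipse with parameter $\rho$. For $n$ Hölder continuous curves recorded at $N$ points, put $\tau_n=\log^2n/(4N\log^2\rho)$. With iid normal errors, oracle efficiency is possible if and only if $\tau_n\to0$. When $\tau_n$ has a positive finite limit, we find the exact minimax width of a confidence band for Gaussian curves with continuously differentiable eigenfunctions. It involves two explicit Gaussian boundary processes and is attained by a feasible band. For $\log n\ll N\ll\log^2n$ the minimax width is $n^{-1/2}\exp\{(1+o(1))\tau_n/2\}$, and we obtain its leading constant for Lipschitz curves when $N\gg\log^{3/2}n$. Removing the errors helps very little. For stationary Gaussian curves with roughness index $H\in(0,1)$, the sharp threshold is then $\log^2n/(16H\log^2\rho\,\log\log n)$.

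**Keywords:** analytic function; confidence band; functional data; minimax lower bound; oracle efficiency; Runge phenomenon

*AMS Subject Classifications:* Primary: 62G15; Secondary: 62C20, 62R10

## 1. Introduction

Much of functional data analysis treats discretely recorded curves as if they had been observed completely. Let $\eta_i=m+Z_i$, $1\le i\le n$, be iid random functions on $[0,1]$ with mean $m$ and covariance $G$. We observe

$$Y_{ij}=m(x_j)+Z_i(x_j)+\sigma\varepsilon_{ij},\qquad x_j=j/N,\quad 1\le j\le N, \tag{1}$$

where $N\to\infty$ with $n$. An estimator of $m$ is *oracle efficient* if its uniform distance from the infeasible average $\bar m=n^{-1}\sum_i\eta_i$ is $o_P(n^{-1/2})$. It then inherits the confidence band of $\bar m$.

Cao, Yang and Todem (2012) proved oracle efficiency of a spline estimator when $m$ has smoothness $p$ and $N\gg n^{1/(2p)}\log^2n$. Related bands are given by Degras (2011) and Cai and Hu (2024). Following the $L^2$ theory of Cai and Yuan (2011), Berger, Hermann and Holzmann (2024) showed that the uniform root-$n$ rate over a Hölder ball requires $N\gtrsim n^{1/(2p)}\log n$. The exponent tends to zero as $p$ grows, and the mean in the simulations of Cao et al. is in fact analytic. We ask how far their result extends for such means on their grid $j/N$, and what replaces it when it fails.

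Two lines of work bear on this question. In continuous white noise of size $\epsilon$, the uniform minimax rate for analytic functions on an interval is $\epsilon\log(1/\epsilon)$ (Ibragimov 2001). It is faster when there are no endpoints (Golubev, Levit and Tsybakov 1996). Setting $\epsilon=(nN)^{-1/2}$ suggests the threshold $N\asymp\log^2n$, and Theorem 2.1 confirms that order. However, the white noise approximation breaks down exactly at the threshold. It predicts that the errors contribute variance $\sigma^2\tau_n/n$ at $x=0$, whereas the correct value is $\sigma^2(e^{\tau_n}-1)/n$.

In numerical analysis, Coppersmith and Rivlin (1992) and Rakhmanov (2007) quantified how large a polynomial can be when it is bounded on an equally spaced grid. Platte, Trefethen and Kuijlaars (2011) used the former result to show that fast recovery of analytic functions from such grids must be unstable. See also Adcock, Platte and Shadrin (2019) and, for least squares of degree $O(N^{1/2})$, Demanet and Townsend (2019). The impossibility theorems concern worst-case perturbations and do not give exact statistical risks.

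Our main contributions are the exact minimax law at the threshold (Theorem 2.2), the minimax width below it (Theorem 2.3), and a sharp threshold for error-free data (Theorem 2.4). We know of no earlier version of these results. The last one depends on the roughness of the trajectories, which plays no part in the thresholds of Cao et al. and Berger et al.

Section 2 states the results and their assumptions. Section 3 decomposes the estimation error, and Section 4 gives a feasible band. The remaining proofs are in the appendix.

## 2. Main results

Write $\|f\|_{C^\mu}$ for the sum of $\|f\|_\infty$ and the $\mu$-Hölder seminorm, and put

$$\|f\|_G=\sup_{x\in[0,1]}\frac{|f(x)|}{G(x,x)^{1/2}},\qquad \langle f,g\rangle=\sum_{j=1}^Nf(x_j)g(x_j),\qquad |f|_2^2=\langle f,f\rangle .$$

Let $\mathcal P_d$ be the space of real polynomials of degree less than $d$. Let $g_0,\dots,g_{N-1}$ be the orthonormal polynomials for $\langle\cdot,\cdot\rangle$, with $g_k(0)>0$. Bars denote averages over $i$.

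Fix $\rho>1$ and $M>0$. Let $\mathcal A$ consist of the real functions on $[0,1]$ that extend analytically, with modulus at most $M$, to the interior of the ellipse with foci $0,1$ and sum of semi-axes $\rho/2$. Define

$$K=\frac{\log n}{2\log\rho},\qquad \tau_n=\frac{K^2}{N},$$

so that $\rho^{-K}=n^{-1/2}$. The following assumptions are in force throughout.

**(B1)** The mean $m$ belongs to $\mathcal A$.

**(B2)** The $Z_i$ are iid centred processes, $G$ is continuous with $G(x,x)>0$, and $n^{1/2}\|\bar Z\|_{C^\mu}=O_P(1)$ for some $\mu\in(0,1]$.

**(B3)** The $\varepsilon_{ij}$ are iid and independent of the $Z_i$, with mean 0, variance 1 and finite fourth moment. The level $\sigma\ge0$ is constant.

The last condition in (B2) holds if the scaled Karhunen–Loève eigenfunctions satisfy $\sum_k\|\phi_k\|_{C^\mu}<\infty$. It also holds for Gaussian processes with $\mu$-Hölder paths. It implies that $n^{1/2}\bar Z$ converges weakly in $C[0,1]$ to a centred Gaussian process $\mathbb G$ with covariance $G$.

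Oracle efficiency and all stochastic order symbols are understood uniformly over $m\in\mathcal A$. For fixed $\alpha\in(0,1)$, define the minimax coverage and half-width by

$$c_n(w)=\sup_{\check m}\inf_{m\in\mathcal A}P\{n^{1/2}\|\check m-m\|_G\le w\},\qquad w_n^*=\inf\{w:c_n(w)\ge1-\alpha\}.$$

The estimator $\check m$ may be randomised and may use the laws of $Z_i$ and $\sigma\varepsilon_{ij}$. The midline of a band is such an estimator. Hence a band with level $1-\alpha$ over $\mathcal A$ and half-width at most $wn^{-1/2}G(x,x)^{1/2}$ must have $w\ge w_n^*$.

Our basic estimator is a tapered polynomial fit:

$$\hat m=S\bar Y,\qquad Sf=\sum_{k<d}a_k\langle f,g_k\rangle g_k,\qquad a_k=\min\Big\{1,\frac{d-k}{b}\Big\}, \tag{2}$$

where $b=\lceil K/\log K\rceil$ and $d=\lceil K\rceil+2b$. With all $a_k=1$, it would be the estimator of Cao et al. with order $d$ and no interior knots.

**Theorem 2.1.** *Let $\sigma>0$.*

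*(i) If $\tau_n\to0$, then $\hat m$ is oracle efficient.*

*(ii) Let the errors be normal. If $\tau_n\not\to0$, no estimator is oracle efficient. If $\tau_n\to\infty$, then $w_n^*\to\infty$.*

To describe the critical case, write $(t)_r=t(t+1)\cdots(t+r-1)$. For a Wiener process $W$, define

$$B_\tau(t)=\int_0^\tau e^{s/2}\,{}_1F_1(t;1;-s)\,dW(s),\qquad {}_1F_1(t;1;-s)=\sum_{r\ge0}\frac{(t)_r(-s)^r}{r!^2}. \tag{3}$$

Let $B'_\tau$ be an independent copy, with both processes independent of $\mathbb G$. For $f\in C[0,1]$, put

$$\Xi_\tau(f)=\max\left\{\|f\|_G,\ \sup_{t\ge0}\frac{|f(0)+\sigma B_\tau(t)|}{G(0,0)^{1/2}},\ \sup_{t\ge1}\frac{|f(1)+\sigma B'_\tau(t)|}{G(1,1)^{1/2}}\right\}.$$

Denote the $(1-\alpha)$-quantile of $\Xi_\tau(\mathbb G)$ by $Q_{1-\alpha}(\tau)$. The critical value of the oracle band is $Q_{1-\alpha}(0)$.

**Theorem 2.2.** *Let $\sigma>0$ and $\tau_n\to\tau\in(0,\infty)$.*

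*(i) Uniformly over $\mathcal A$, $n^{1/2}\|\hat m-m\|_G$ converges in distribution to $\Xi_\tau(\mathbb G)$.*

*(ii) Suppose that the $Z_i$ and the errors are Gaussian, and that each eigenfunction of $G$ with positive eigenvalue is continuously differentiable. Then, for every $w>0$,*

$$c_n(w)\to P\{\Xi_\tau(\mathbb G)\le w\},\qquad\text{and}\qquad w_n^*\to Q_{1-\alpha}(\tau)>Q_{1-\alpha}(0).$$

The condition on eigenfunctions allows rough paths, such as those of the Ornstein–Uhlenbeck process.

*Remark.* The process $B_\tau$ describes the error at $x=t/N$, and $\operatorname{var}B_\tau(0)=e^\tau-1$. At positive integers $t,t'$ its covariance is $\int_0^\tau L_{t-1}(s)L_{t'-1}(s)e^{-s}ds$, where $L_k$ is the Laguerre polynomial. This is the discrete Laguerre kernel of Borodin and Olshanski (2017), and its diagonal is at most 1. For fixed non-integer $t$, the variance has order $e^\tau\tau^{-2t}$ as $\tau\to\infty$. The exponential growth therefore occurs between design points, at both ends, as in Runge's phenomenon.

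Let $z_{1-\alpha/2}$ denote the standard normal quantile.

**Theorem 2.3.** *Let $\sigma>0$, let the errors be normal, and let $\log n\ll N\ll\log^2n$.*

*(i) One has $w_n^*=\exp\{(1+o(1))\tau_n/2\}$.*

*(ii) If also $N\gg\log^{3/2}n$ and (B2) holds with $\mu=1$, then*

$$w_n^*\sim \sigma z_{1-\alpha/2}\,G(0,0)^{-1/2}\,e^{\tau_n/2}.$$

**Theorem 2.4.** *Let $\sigma=0$. Let $Z_i$ be stationary Gaussian, with spectral density between two positive multiples of $(1+|\omega|)^{-1-2H}$, where $0<H<1$. Suppose that $N\sim\beta K^2/\log K$ with $\beta>0$.*

*(i) If $\beta>1/(4H)$, an oracle efficient estimator exists.*

*(ii) If $\beta<1/(4H)$, then $w_n^*=(\log n)^{1/(2\beta)-2H+o(1)}$. In particular, the root-$n$ rate is unattainable.*

We do not treat the case $\beta=1/(4H)$, nor the exact growth of $w_n^*$ when $N=O(\log n)$.

## 3. Error decomposition for the polynomial estimators

Put $e(x_j)=n^{-1/2}\sum_i\varepsilon_{ij}$ and $\mathcal E=Se$. Then

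$$n^{1/2}(\hat m-\bar m)=n^{1/2}(Sm-m)+n^{1/2}(S\bar Z-\bar Z)+\sigma\mathcal E. \tag{4}$$

**Proposition 3.1.** *If $\tau_n\le(\log K)^{1/2}$, the first two terms on the right of (4) are $o_P(1)$ in the uniform norm.*

The third term is governed by $v_d^2=\sum_{k<d}g_k(0)^2$. Lemma A.1 shows that

$$1+v_d^2=\prod_{j<d}\frac{N+1+j}{N-j},\qquad \|f\|_\infty\le v_d|f|_2\quad(f\in\mathcal P_d). \tag{5}$$

The logarithm of the $j$th factor is $2\operatorname{artanh}\{(2j+1)/(2N+1)\}$. Hence, for $d\le N/2$,

$$\log(1+v_d^2)=\frac{d^2}{N}\Big\{1+O\Big(\frac1N+\frac{d^2}{N^2}\Big)\Big\}. \tag{6}$$

For example, $N=100$ and $d=20$ give $v_d^2\approx54$, against the white noise value $d^2/N=4$.

**Proposition 3.2.** *Define $\mathcal E=Se$ using any $d\le N$ and any deterministic weights $a_k\in[0,1]$.*

*(i) One has $E\|\mathcal E\|_\infty^4\le Cv_d^4$.*

*(ii) Suppose that $d^2/N\to\tau\in(0,\infty)$ and $a_k=1$ for $k\le d-o(d)$. Let $\zeta_n$ be independent of the errors and converge weakly in $C[0,1]$ to $\zeta$. Then $\|\zeta_n+\sigma\mathcal E\|_G$ converges weakly to $\Xi_\tau(\zeta)$, with $\zeta$ independent of $(B_\tau,B_\tau')$. Moreover, $B_\tau(t)\to0$ almost surely as $t\to\infty$.*

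*(iii) If $d^2/N\to\infty$, $d=o(N)$ and all $a_k=1$, then*

$$\|\mathcal E\|_G=|\mathcal E(0)|\,G(0,0)^{-1/2}+o_P(v_d).$$

In the range $K\ll N=O(K^2)$ we use two further degrees,

$$d_-=\lfloor K-\Delta_n\rfloor,\qquad d_+=\lceil K+\Delta_n\rceil,\qquad \Delta_n=\frac{\tau_n+5\log N}{\log\rho}=o(K).$$

By (6), for large $n$,

$$\rho^{d_--K}v_{d_-}\le N^{-5},\qquad \rho^{-d_+}\le n^{-1/2}N^{-5},\qquad \log(1+v_{d_\pm}^2)\sim\tau_n. \tag{7}$$

If $K^{3/2}\ll N\ll K^2$, then $K\Delta_n/N\to0$ and $K^4/N^3\to0$, so that

$$v_{d_\pm}\sim e^{\tau_n/2}. \tag{8}$$

For rough curves and large $\tau_n$ we need a second estimator. For $0\le\nu\le1$, define the grid norm

$$[f]_\nu=\max_j|f(x_j)|+\max_{i\ne j}\frac{|f(x_i)-f(x_j)|}{|x_i-x_j|^\nu}.$$

Let $x^+$ be the smallest design point not less than $x$. Let $\tilde f$ minimise $[\bar Y-f]_\nu$ over $f\in\mathcal P_{d_+}$, and set

$$\tilde m_\nu(x)=\bar Y(x^+)+\tilde f(x)-\tilde f(x^+).$$

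**Proposition 3.3.** *If $K\ll N\ll K^2$ and $0\le\nu\le\mu$, then*

$$n^{1/2}\|\tilde m_\nu-\bar m\|_\infty\le\{o(1)+C\tau_n^3N^{-\nu}v_{d_+}\}\{O_P(1)+\sigma[e]_\nu\}+\sigma[e]_0+o_P(1).$$

All lower bounds except that of Theorem 2.2 come from the next statement.

**Proposition 3.4.** *Suppose that $Y_{ij}-m(x_j)=V_{ij}+\sigma_n\varepsilon'_{ij}$. Here the $\varepsilon'_{ij}$ are iid $N(0,1)$, the array $V$ is independent of them with law free of $m$, and $0<\sigma_n=O(1)$. Let $d\le N$ satisfy $N\rho^{d-K}v_d\to0$. Then, uniformly over $\delta>0$ and over estimators $\check m$, even those that use $V$,*

$$\inf_{m\in\mathcal A}P\{n^{1/2}|\check m(0)-m(0)|\le\delta\}\le P\{\sigma_nv_d|\varepsilon'_{11}|\le\delta\}+o(1).$$

## 4. Implementation

The processes in (3) need not be simulated. Let $\hat\Sigma$ be the sample covariance matrix of the vectors $(Y_{ij})_{j\le N}$. Put $\hat G(x)=|\hat\Sigma_{j,j+1}|$ with $j=\min(Nx^+,N-1)$. Draw $\zeta^*\sim N(0,\hat\Sigma)$, and let $\hat Q$ be the conditional $(1-\alpha)$-quantile of $\sup_x|S\zeta^*(x)|/\hat G(x)^{1/2}$. The band is

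$$\hat m(x)\pm n^{-1/2}\hat G(x)^{1/2}\hat Q,\qquad x\in[0,1]. \tag{9}$$

**Corollary 4.1.** *Let $\sigma>0$, $\tau_n\to\tau\in[0,\infty)$, $N=o(n^{1/2})$ and $\sup_xEZ_1(x)^4<\infty$. Then $\hat Q\to Q_{1-\alpha}(\tau)$ in probability, and the coverage of (9) tends to $1-\alpha$ uniformly over $\mathcal A$.*

Under the conditions of Theorem 2.2(ii), this band attains the minimax width without knowledge of $G$ or $\sigma$. When $N\gg\log^2n$, knowledge of $\rho$ is unnecessary too. The proofs then apply with $K$ in (2) replaced by any $K'$ satisfying $\log n\ll K'\ll N^{1/2}$.

## Appendix

Constants $C$ may change between occurrences. They do not depend on $n$, $N$, $d$ or $m$.

### A.1. Preliminaries

We use the following classical facts. For (F1)–(F3), see DeVore and Lorentz (1993).

**(F1)** Each $m\in\mathcal A$ is within uniform distance $C\rho^{-d}$ of $\mathcal P_d$. Each $f\in\mathcal P_d$ is bounded by $\rho^d\|f\|_\infty$ on the ellipse.

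**(F2)** The uniform distance from $f$ to $\mathcal P_d$ is at most $Cd^{-\mu}\|f\|_{C^\mu}$. It is $o(1/d)$ if $f$ is continuously differentiable.

**(F3)** A trigonometric polynomial $F$ of degree $D$ satisfies $\|F'\|_\infty\le D\|F\|_\infty$. Consequently $|f'(x)|\le d\|f\|_\infty\{x(1-x)\}^{-1/2}$ for $f\in\mathcal P_d$.

**(F4)** Let $\ell_k$ be the Legendre polynomial on $[0,1]$ with $\ell_k(0)=1$. Then $|\ell_k|\le1$, $\int_0^1\ell_k^2=1/(2k+1)$, $\ell_k(1-t)=(-1)^k\ell_k(t)$, and

$$\ell_k(t)=\sum_{r\ge0}c_{kr}(-t)^r,\qquad c_{kr}=r!^{-2}\prod_{i=0}^{r-1}\{k(k+1)-i(i+1)\}.$$

Thus $c_{kr}$ is nondecreasing in $k$, and $0\le c_{kr}\le d^{2r}/r!^2$ for $k<d$. Also $(2k+1)\ell_k(t)^2\sin\theta\le2$ when $t=\sin^2(\theta/2)$ and $0\le\theta\le\pi$ (Szegő 1975, Theorem 7.3.3).

**(F5)** The arithmetic means of the partial sums of a Legendre series are uniformly bounded operators on $C[0,1]$ (Dai and Xu 2013, Section 2.4, applied to zonal functions on $\mathbb S^2$).

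**(F6)** Let $\xi$ be a centred Gaussian element of a separable Banach space. Translating a closed symmetric convex set cannot increase its probability (Anderson's inequality). A continuous seminorm of $\xi$ that is not almost surely zero has a continuous distribution function, strictly increasing on $[0,\infty)$. The Karhunen–Loève series of a continuous Gaussian process converges uniformly almost surely. See Bogachev (1998).

The first lemma is also classical. Its proof is the beta–binomial argument found in Diaconis, Khare and Saloff-Coste (2008). What matters here is that the formula remains valid *between* the design points. Put

$$\pi_k=\prod_{j=1}^k\frac{N+j}{N-j},\qquad \gamma_k=\Big\{\frac{(2k+1)\pi_k}{N}\Big\}^{1/2}.$$

For $0<x\le1$ let $T_x\sim\mathrm{Beta}(Nx,N+1-Nx)$, and let $T_0=0$. Write $E_T$ for expectation over this auxiliary variable.

**Lemma A.1.** *For $k<N$ and $x\in[0,1]$, one has $g_k(x)=\gamma_kE_T\ell_k(T_x)$. Moreover, (5) holds.*

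*Proof.* Since $E_TT_x^r=(Nx)_r/(N+1)_r$, the function $f_k(x)=E_T\ell_k(T_x)$ is a polynomial of degree $k$. Let $T$ be uniform on $[0,1]$ and, given $T$, let $NX-1$ be binomial with parameters $(N-1,T)$. Then $X$ is uniform on the grid, and $T$ given $X=x$ has the law of $T_x$.

For $f\in\mathcal P_k$, the conditional mean $E\{f(X)\mid T\}$ has degree less than $k$ in $T$. Hence $Ef_k(X)f(X)=E\ell_k(T)f(X)=0$. The leading coefficient of $E\{f_k(X)\mid T\}$ is that of $\ell_k$ multiplied by $(N-1)\cdots(N-k)/(N+1)_k=1/\pi_k$. Therefore $Ef_k(X)^2=1/\{(2k+1)\pi_k\}$, which proves the formula.

It follows that $|g_k(x)|\le g_k(0)=\gamma_k$. The inequality in (5) now follows from Cauchy–Schwarz. The product in (5) equals 1 at $d=0$ and increases by $\gamma_d^2$ from $d$ to $d+1$, which proves the identity. ∎

**Lemma A.2.** *Let $d=o(N)$, $u=d^2/N\to\infty$ and $0\le\nu\le1$. Uniformly over $f\in\mathcal P_d$,*

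$$\operatorname{osc}(f):=\sup_x|f(x)-f(x^+)|\le\{o(1)+Cu^3N^{-\nu}v_d\}[f]_\nu .$$

*Proof.* Assume $[f]_\nu=1$. Put $h=\lceil N^{1/2}/u\rceil$ and $J=N/h^2$. Then $J\le u^2$, $J\to\infty$ and $dh/N\to0$. The product in (5) gives $v_{d+2h}\sim v_d$.

We localise with the Jackson kernel. Define a polynomial $\chi$ of degree $2h-2$ by

$$\chi(\sin^2\theta)=\Big(\frac{\sin h\theta}{h\sin\theta}\Big)^4 .$$

It satisfies $0\le\chi(x)\le\min\{1,(h^2x)^{-2}\}$ on $[0,1]$, and $\chi\ge(2/\pi)^4$ on $[0,h^{-2}]$. Thus

$$|\chi\cdot\{f-f(x_1)\}|_2^2\le\sum_{j\ge1}\min\{1,(J/j)^4\}(j/N)^{2\nu}\le Cu^6N^{-2\nu}.$$

By (5), $f$ varies by at most $Cu^3N^{-\nu}v_d$ on $[0,h^{-2}]$. Using $\chi(1-x)\{f(x)-f(1)\}$ gives the same bound on $[1-h^{-2},1]$.

If $[x,x^+]$ is contained in neither interval, its distance from $\{0,1\}$ is at least $h^{-2}/2$. On it, (F3) gives $|f'|\le2dh\|f\|_\infty$. Since $\|f\|_\infty\le1+\operatorname{osc}(f)$,

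$$\operatorname{osc}(f)\le Cu^3N^{-\nu}v_d+(2dh/N)\{1+\operatorname{osc}(f)\}.$$

Rearranging proves the lemma. ∎

**Lemma A.3.** *Let $X=\vartheta+\xi\in\mathbb R^d$, with $\xi$ centred, nondegenerate and Gaussian. Let $D$ be closed, symmetric and convex. For every estimator $\check\vartheta$ and all $r,s>0$,*

$$\inf_{|\vartheta|\le r}P(\check\vartheta-\vartheta\in D)\le(1+s/r)^dP(\xi\in D)+P(|\xi|>s).$$

*Proof.* This is the usual flat prior argument. Average over $\vartheta$ uniform on the ball of radius $r$. On the event $|\xi|\le s$, the observation lies in the ball of radius $r+s$. If $p$ is the density of $\xi$, Anderson's inequality gives, for each $x$,

$$\int p(x-\vartheta)1\{\check\vartheta(x)-\vartheta\in D\}\,d\vartheta\le P(\xi\in D).$$

Integrate over the larger ball and divide by the volume of the smaller one. For a randomised estimator, condition on the randomisation first. ∎

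### A.2. Proofs of the propositions

*Proof of Proposition 3.1.* With $(X,T)$ as in Lemma A.1, put $\breve f(t)=E\{f(X)\mid T=t\}$. Then $\|\breve f\|_\infty\le\|f\|_\infty$ and $\langle f,g_k\rangle=N\gamma_k\int_0^1\breve f\ell_k$. Therefore

$$Sf(x)=E_T\sum_ku_k(2k+1)\Big(\int_0^1\breve f\ell_k\Big)\ell_k(T_x),$$

where $u_k=a_k\pi_k$ for $k<d$ and $u_k=0$ otherwise. Let $\Delta$ denote the forward difference. Two summations by parts and (F5) bound the uniform operator norm by

$$\|S\|\le C\sum_{k<d}(k+1)|\Delta^2u_k| .$$

For $k<d$ we have $\Delta u_k=a_{k+1}\Delta\pi_k+\pi_k\Delta a_k$, with $a_d=0$. The sequences $a_k$, $\pi_k$ and $\Delta\pi_k=2(k+1)\pi_k/(N-k-1)$ are monotone. The sequence $\Delta a_k$ equals $-1/b$ on one block and zero elsewhere. The total variation of $\Delta u_k$ is thus at most $C\pi_d(d/N+1/b)$.

Since $\log\pi_d\le Cd^2/N\le C(\log K)^{1/2}$, we obtain

$$\|S\|\le C\pi_d(d^2/N+d/b)\le K^{o(1)}.$$

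The operator $S$ reproduces $\mathcal P_{d-b}$, and $d-b\ge K+b$. By (F1) and (F2), the two terms are at most $K^{o(1)}\rho^{-b}$ and $K^{o(1)-\mu}O_P(1)$. Both tend to zero. ∎

*Proof of Proposition 3.2.* The variables $z_k=\langle e,g_k\rangle$ are uncorrelated with unit variance. By Lemma A.1,

$$\mathcal E(x)=E_TR(T_x),\qquad R(t)=\sum_{k<d}a_k\gamma_kz_k\ell_k(t). \tag{A1}$$

(i) Write $t=\sin^2(\theta/2)$ and $\omega=d\sin\theta$. Since $\pi_k$ increases, Chebyshev's sum inequality gives $d\sum_{k<d}\pi_k\le Nv_d^2$. Hence (F4) yields $\operatorname{var}R(t)\le v_d^2\min(1,2/\omega)$ for $0\le\theta\le\pi$. As $R(t)$ is a linear form in the errors,

$$ER(t)^4\le Cv_d^4/(1+\omega^2).$$

The function $F=(1+\omega^2)R^{16}$ is an even, nonnegative trigonometric polynomial in $\theta$ of degree at most $16d$. By (F3), it is at least half its maximum on an interval of length $1/(16d)$. Thus $\Lambda=\max F^{1/16}$ satisfies

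$$E\Lambda^4\le Cd\int_0^\pi EF^{1/4}\,d\theta\le Cv_d^4\,d\int_0^\pi(1+d^2\sin^2\theta)^{-3/4}d\theta\le Cv_d^4 .$$

By the definition of $\Lambda$,

$$|R(t)|\le\Lambda\{1+4d^2t(1-t)\}^{-1/16}. \tag{A2}$$

Together with (A1), this proves (i).

(ii) Fix $A>0$. Call $x$ *interior* if both parameters of $T_x$ are at least $A+1$. For such $x$,

$$E_T\{T_x(1-T_x)\}^{-1}=\frac N{Nx-1}+\frac N{N-Nx}\le\frac{2N}A .$$

Jensen's inequality and (A2) give

$$\sup_{x\text{ interior}}|\mathcal E(x)|\le\Lambda(Ad^2/N)^{-1/16}. \tag{A3}$$

Near the endpoints, (F4) and the beta moments give

$$\mathcal E\Big(\frac tN\Big)=\sum_r(-1)^r(t)_rU_r^+,\qquad \mathcal E\Big(\frac{N+1-t}N\Big)=\sum_r(-1)^r(t)_rU_r^-,$$

for $0\le t\le A+1$ and $1\le t\le A+1$ respectively, where

$$U_r^\pm=\sum_{k<d}(\pm1)^ka_k\gamma_kz_k\frac{c_{kr}}{(N+1)_r}.$$

Put $s_k=k^2/N$. For fixed $r$, uniformly over $k<d$,

$$\gamma_k^2=(s_{k+1}-s_k)\{e^{s_k}+o(1)\},\qquad \frac{c_{kr}}{(N+1)_r}=\frac{s_k^r}{r!^2}+o(1).$$

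The indices with $a_k\ne1$ contribute $o(1)$ to all covariances. Riemann sums therefore show, for equal signs, that

$$\operatorname{cov}(U_r^\pm,U_l^\pm)\to(r!\,l!)^{-2}\int_0^\tau s^{r+l}e^s\,ds .$$

Up to $o(1)$, $\operatorname{cov}(U_r^+,U_l^-)$ is an alternating sum of nondecreasing terms that are uniformly $o(1)$. It thus tends to zero.

Each $U_r^\pm$ is a linear form in the $\varepsilon_{ij}$ with coefficients $O(n^{-1/2})$. Lindeberg's theorem gives joint asymptotic normality of any finite collection. Moreover, the standard deviation of $U_r^\pm$ is at most $v_d(d^2/N)^r/r!^2$, and $\sum_r(A+1)_rC^r/r!^2<\infty$. Truncating the two series shows that they converge jointly, in the uniform topology on their intervals, to $B_\tau$ and $B_\tau'$.

Passing to the limit in (A3) and then letting $A\to\infty$ shows that $B_\tau(t)\to0$ almost surely.

Finally, split the supremum in $\|\zeta_n+\sigma\mathcal E\|_G$ into the two end intervals and the interior. By (A3) and tightness of $\zeta_n$, the interior supremum differs from $\|\zeta_n\|_G$ by at most $C\Lambda A^{-1/16}+o_P(1)$. Jointly with $\|\zeta_n\|_G$, the other two suprema converge to the last two terms of $\Xi_\tau(\zeta)$ restricted to $t\le A+1$. Let $A\to\infty$.

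(iii) A $\mathrm{Beta}(1,N)$ variable is at most $A/d^2$ with probability at most $AN/d^2$. It is stochastically smaller than $1-T_x$ for every $x$, and than $T_x$ for $x\ge1/N$. Put $\delta_A=2AN/d^2+A^{-1/16}$. Then (A1) and (A2) give

$$\sup_{x\ge1/N}|\mathcal E(x)|\le\Lambda\delta_A,\qquad \sup_{x\le1/N}|\mathcal E(x)|\le\sup_{t\le A/d^2}|R(t)|+\Lambda\delta_A. \tag{A4}$$

By (F4), the expectation of $v_d^{-1}\sup_{t\le A/d^2}|R(t)-R(0)\ell_{d-1}(t)|$ is at most

$$\sum_rA^r\Big\{\sum_{k<d}\frac{\gamma_k^2}{v_d^2}\Big(\frac{c_{kr}-c_{d-1,r}}{d^{2r}}\Big)^2\Big\}^{1/2}.$$

By (6), the probability weights $\gamma_k^2/v_d^2$ give vanishing mass to $\{k<(1-\delta)d\}$ for every $\delta>0$. Each term of the outer sum therefore tends to zero. It is also bounded by $A^r/r!^2$, so the whole sum tends to zero.

Since $|\ell_{d-1}|\le1$ and $R(0)=\mathcal E(0)$, we get $\sup_{t\le A/d^2}|R(t)|\le|\mathcal E(0)|+o_P(v_d)$. Insert this in (A4), let $n\to\infty$ and then $A\to\infty$, and use the continuity of $G$. ∎

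*Proof of Proposition 3.3.* By (F1) and (7), some $f_m\in\mathcal P_{d_+}$ satisfies $\|m-f_m\|_\infty\le Cn^{-1/2}N^{-5}$. The definition of $\tilde f$ and (B2) give

$$n^{1/2}[\tilde f-f_m]_\nu\le2n^{1/2}[\bar Y-f_m]_\nu\le O_P(1)+2\sigma[e]_\nu .$$

On the other hand,

$$\|\tilde m_\nu-\bar m\|_\infty\le\operatorname{osc}(\tilde f-f_m)+\operatorname{osc}(m-f_m)+\operatorname{osc}(\bar Z)+\sigma n^{-1/2}[e]_0 .$$

The two middle terms are $o_P(n^{-1/2})$. Apply Lemma A.2 to the first, noting that $d_+^2/N\sim\tau_n$. ∎

*Proof of Proposition 3.4.* Let $f=v_d^{-1}\sum_{k<d}\gamma_kg_k$, so that $|f|_2=1$ and $f(0)=v_d$. By (F1) and (5), the functions $m=n^{-1/2}\vartheta f$ with $|\vartheta|\le N$ belong to $\mathcal A$ for large $n$.

In this submodel, with $V$ revealed, the statistic $n^{1/2}\langle\bar Y-\bar V,f\rangle$ is sufficient and has law $N(\vartheta,\sigma_n^2)$. The target is $n^{1/2}m(0)=v_d\vartheta$. Apply Lemma A.3 in dimension one, with $r=N$ and $s=N^{1/2}$. ∎

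### A.3. Proofs of the main results

*Proof of Theorem 2.1.* If $\tau_n\to0$, then $v_d\to0$ by (6). Part (i) follows from (4) and Propositions 3.1 and 3.2(i).

For (ii), pass to a subsequence with $\tau_n\ge4A^2$ for some $A>0$. Take $d=\lceil AN^{1/2}\rceil\le K/2+1$. Then $v_d^2\to e^{A^2}-1>0$ and $N\rho^{d-K}v_d\to0$.

Proposition 3.4 applies with the whole curves $Z_i$ revealed, since their values off the grid add no information on $m$. If $\check m$ were oracle efficient, $\check m(0)-\bar Z(0)$ would estimate $m(0)$ with error $o_P(n^{-1/2})$. This contradicts the proposition. If $\tau_n\to\infty$, then $A$ may be arbitrarily large, and the proposition gives $w_n^*\to\infty$. ∎

*Proof of Theorem 2.2.* Part (i) follows from (4) and Propositions 3.1 and 3.2(ii), with $\zeta_n=n^{1/2}\bar Z$. Because $B_\tau$ is continuous and vanishes at infinity, (F6) applies to $\Xi_\tau(\mathbb G)$. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$. Thus

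$$\liminf c_n(w)\ge P\{\Xi_\tau(\mathbb G)\le w\}.$$

For the reverse inequality take $d=d_-$, so that $d^2/N\to\tau$. By (F1), (5) and (7), for large $n$ the class $\mathcal A$ contains $n^{-1/2}\vartheta$ for every $\vartheta\in\mathcal P_d$ with $|\vartheta|_2\le N^4$. The sufficient statistic $n^{1/2}\bar Y$ consists of the grid values of

$$\vartheta+\sum_l\xi_l\phi_l+\sigma e,$$

where the $\xi_l$ and the $e(x_j)$ are independent standard normal variables.

Fix $L$ and put $\mathbb G_L=\sum_{l\le L}\xi_l\phi_l$. Deleting the terms with $l>L$ cannot decrease the minimax coverage, since an estimator can simulate them.

By (F2), there are $\phi_{l,d}\in\mathcal P_d$ with $\|\phi_l-\phi_{l,d}\|_\infty=o(1/d)$, and hence $|\phi_l-\phi_{l,d}|_2\to0$. Replace $\mathbb G_L$ by $\zeta_n=\sum_{l\le L}\xi_l\phi_{l,d}$. Conditioning on the $\xi_l$ shows that this changes the law of the data by at most $E|\mathbb G_L-\zeta_n|_2/\sigma=o(1)$ in total variation, uniformly in $\vartheta$.

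In the resulting experiment, the orthogonal projection of the data on $\mathcal P_d$ is sufficient. It equals $\vartheta+\zeta_n+\sigma\mathcal E$, with all $a_k=1$, and $E|\zeta_n+\sigma\mathcal E|_2^2=O(N)$. Apply Lemma A.3 with $r=N^4$, $s=N$ and $D=\{f\in\mathcal P_d:\|f\|_G\le w\}$. Together with Proposition 3.2(ii), it gives

$$\limsup c_n(w)\le\limsup P\{\|\zeta_n+\sigma\mathcal E\|_G\le w\}\le P\{\Xi_\tau(\mathbb G_L)\le w\}.$$

Let $L\to\infty$ and use (F6). This proves the convergence of $c_n(w)$, and hence of $w_n^*$.

Finally, $B_\tau(0)$ is a nondegenerate normal variable independent of $\mathbb G$. The event $\{\|\mathbb G\|_G\le Q_{1-\alpha}(0)<\Xi_\tau(\mathbb G)\}$ therefore has positive probability. It follows that $Q_{1-\alpha}(\tau)>Q_{1-\alpha}(0)$. ∎

*Proof of Theorem 2.3.* Proposition 3.4 and (7) give

$$w_n^*\ge\{1-o(1)\}\,\sigma z_{1-\alpha/2}G(0,0)^{-1/2}v_{d_-}.$$

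By (7) and (8), this proves both lower bounds.

For the upper bound in (i), use $\hat m$ when $\tau_n\le(\log K)^{1/2}$. Propositions 3.1 and 3.2(i) bound its scaled error by $O_P(1+v_d)$, where $d\sim K$. Otherwise use $\tilde m_0$. In that case $[e]_0=O_P\{(\log N)^{1/2}\}=O_P(\tau_n)$, so Proposition 3.3 bounds the scaled error by $O_P(\tau_n^4v_{d_+})$. Both rates are $\exp\{(1+o(1))\tau_n/2\}$.

For (ii), let $S_+$ be the least squares projection on $\mathcal P_{d_+}$, and write $v=v_{d_+}$. By (5),

$$\|S_+f-f\|_\infty\le(1+vN^{1/2})\inf_{g\in\mathcal P_{d_+}}\|f-g\|_\infty .$$

By (F1) and (7), $n^{1/2}\|S_+m-m\|_\infty=o(v)$. By (F2) with $\mu=1$,

$$n^{1/2}\|S_+\bar Z\|_\infty=O_P(1+v\tau_n^{-1/2})=o_P(v).$$

Proposition 3.2(iii) now yields

$$n^{1/2}\|S_+\bar Y-m\|_G=\sigma|\mathcal E(0)|G(0,0)^{-1/2}+o_P(v).$$

Since $\mathcal E(0)$ has law $N(0,v^2)$, (8) completes the proof. ∎

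*Proof of Theorem 2.4.* The upper spectral bound gives $E\{Z_1(x)-Z_1(y)\}^2\le C|x-y|^{2H}$. By Kolmogorov's criterion, (B2) holds for every $\mu<H$. By (8), for each fixed $\nu$,

$$N^{-\nu}v_{d_\pm}=K^{1/(2\beta)-2\nu+o(1)},\qquad \tau_n=K^{o(1)}.$$

If $\beta>1/(4H)$, choose $\nu\in(1/(4\beta),H)$. Proposition 3.3 with $\sigma=0$ shows that $\tilde m_\nu$ is oracle efficient. If $\beta<1/(4H)$, the same proposition, with $\nu$ arbitrarily close to $H$, gives the upper bound in (ii).

For the lower bound, restrict the spectral integral to $[-\pi N,\pi N]$. There are constants $c,c_0>0$ such that, for all real $u_1,\dots,u_N$,

$$\operatorname{var}\sum_ju_jZ_1(x_j)\ge cN^{-1-2H}\int_{-\pi N}^{\pi N}\Big|\sum_ju_je^{\mathrm i\omega j/N}\Big|^2d\omega=c_0^2N^{-2H}\sum_ju_j^2 .$$

The grid values of each curve can therefore be represented as Gaussian white noise of level $\sigma_n=c_0N^{-H}$ plus an independent Gaussian vector. Proposition 3.4 with $d=d_-$ shows that $w_n^*$ is at least a positive multiple of $N^{-H}v_{d_-}$. Since $K\asymp\log n$, this proves (ii). ∎

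*Proof of Corollary 4.1.* Let $\Sigma$ be the covariance matrix of $(Y_{1j})_{j\le N}$. The fourth moment conditions give $E\|\hat\Sigma-\Sigma\|_F^2\le CN^2/n\to0$, where $\|\cdot\|_F$ is the Frobenius norm. Hence $\hat G(x)\to G(x,x)$ uniformly in probability.

All eigenvalues of $\Sigma$ are at least $\sigma^2$. By Pinsker's inequality, the total variation distance between $N(0,\hat\Sigma)$ and $N(0,\Sigma)$ therefore tends to zero in probability.

The latter law is that of $\mathbb G+\sigma e$ on the grid, with $e$ standard normal. By (B2) and lower semicontinuity of the norm, $\|\mathbb G\|_{C^\mu}<\infty$ almost surely. Propositions 3.1 and 3.2 show that $\|S(\mathbb G+\sigma e)\|_G$ converges weakly to $\Xi_\tau(\mathbb G)$, including when $\tau=0$. By (F6), $\hat Q\to Q_{1-\alpha}(\tau)$ in probability. The coverage statement follows from Theorems 2.1(i) and 2.2(i). ∎
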